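# Sharp convergence results for a smoothing method for generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai, Hou and Wen wrote the jointly convex generalized Nash equilibrium problem as a mathematical program with complementarity constraints (MPCC) and smoothed it with a parameter $\epsilon$. They proved that limits of Karush-Kuhn-Tucker (KKT) points of the smoothed problems are M-stationary under MPCC-LICQ and a second-order condition. We remove both hypotheses and show that every such limit is strongly stationary. Under the Slater condition, we also determine how accurately the smoothed problems must be solved. If the constant rank constraint qualification holds at the limiting best response, any residuals tending to zero suffice. If it fails, it suffices that one block of the vanishing residual be $o(\sqrt\epsilon)$, whereas for each $c>0$ the bound $c\sqrt\epsilon$ is insufficient for some game with the same constraints. For convergent sequences of exact KKT points, the stationarity error is $O(\sqrt\epsilon)$. It is $O(\epsilon^2)$ under strict complementarity, a constant rank condition and locally Lipschitz second derivatives. Both orders are attained. They also bound the distance to the normalized equilibrium in strongly monotone games, if the costs are quadratic or if the strategy set is bounded and the regularization parameter is large.

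**Keywords:** generalized Nash equilibrium problem; Nikaido-Isoda function; smoothing method; strong stationarity; inexact KKT point; rate of convergence

## 1 Introduction

This paper is about the generalized Nash equilibrium problem (GNEP) with jointly convex constraints. There are $N$ players. Player $\nu$ chooses a block $x^\nu\in\Re^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\Re^n$ and pays the cost $\theta^\nu(x)$. All players share the strategy set
$$X=\{x\in\Re^n\mid g(x)\le0\},\qquad g:\Re^n\to\Re^m .$$
A point $x^*\in X$ is a generalized Nash equilibrium if, for each $\nu$, the block $x^{*,\nu}$ solves
$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{*,-\nu})\quad\text{s.t. }(x^\nu,x^{*,-\nu})\in X .$$

The model goes back to Debreu [1]. Von Heusinger and Kanzow [2] characterized its normalized equilibria as the zeros of a smooth merit function $V_\alpha$. Lai, Hou and Wen [3] turned the minimization of $V_\alpha$ into an MPCC and applied a smoothing method. Their Theorem 3.1 states that a limit of KKT points of the smoothed problems is C-stationary under the MPCC linear independence constraint qualification (MPCC-LICQ), and M-stationary if a weak second-order necessary condition also holds along the sequence. They asked whether these assumptions can be weakened, and whether the structure of the game gives more than the general MPCC theory.

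That theory relies on constraint qualifications for the MPCC. The smoothing analyses in [4, 5] use linear independence conditions. The Scholtes relaxation has C-stationary limits under the MPCC Mangasarian-Fromovitz condition (MPCC-MFCQ) [6], and the effect of inexact solves is studied in [7]. Weaker sequential qualifications were introduced in [8]. Recent C- and M-stationarity results for related methods assume a Guignard-type condition [9], MPCC-MFCQ [10] or asymptotic regularity [11].

A second line of work regards the smoothing as a logarithmic barrier for the inner problem; see [12, 13] for semi-infinite programs. Borges, Sagastizábal and Solodov [14] used the objective value at the barrier solution to obtain locally bounded outer estimates of the subdifferential of a value function. Jiang *et al.* [15] proved convergence of barrier hypergradients under linear independence and strict complementarity. Stationarity concepts for MPCC reformulations of minimax problems are compared in [16].

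We answer both questions of [3] without changing the method.

- Limits of KKT points are strongly stationary, with no MPCC constraint qualification and no second-order condition (Corollary 3.1).
- Under the Slater condition, this remains true for vanishing residuals if one block of them is $o(\sqrt\epsilon)$, or if the constant rank constraint qualification holds at the limiting best response (Theorem 3.1). At every point where that qualification fails, the threshold $\sqrt\epsilon$ is sharp (Theorem 3.2).
- Along convergent sequences of KKT points, the stationarity error is $O(\sqrt\epsilon)$, and it is $O(\epsilon^2)$ under a nondegeneracy condition that allows dependent gradients (Theorem 3.3). For two classes of strongly monotone games, the same orders bound the distance to the normalized equilibrium (Theorem 3.4).
- Strong stationarity extends to player-convex games, if the residuals are $O(\epsilon)$ and the players' constraints satisfy MFCQ at the limit (Theorem 3.5).

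Two ideas come from interior point methods. Lemma 3.1 is a perturbed form of the completion of squares used for affine scaling directions, as in [17]. The order $\epsilon^2$ arises because the KKT system implicitly performs the extrapolation of Fiacco and McCormick [18].

Section 2 collects the preliminaries. Section 3 recalls the method and proves the results. Section 4 gives examples, and Section 5 closes with some remarks.

We write $\mathcal Jg$ for the Jacobian of $g$, $\nabla g$ for its transpose, and $\nabla g_P$ for the columns of $\nabla g$ indexed by $P$. We put $I(x)=\{i\mid g_i(x)=0\}$. Norms are Euclidean, and the minimum of two vectors is taken componentwise.

## 2 Preliminaries

Except in Theorem 3.5, we work under the standing assumption of [3].

**Assumption 2.1**

(i) Each $\theta^\nu$ is twice continuously differentiable and convex in $x^\nu$.

(ii) Each $g_i$ is twice continuously differentiable and convex, and $X\ne\emptyset$.

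Fix $\alpha>0$. The Nikaido-Isoda function and its regularization are
$$\Psi(x,y)=\sum_{\nu=1}^N\big[\theta^\nu(x)-\theta^\nu(y^\nu,x^{-\nu})\big],\qquad \Psi_\alpha(x,y)=\Psi(x,y)-\frac\alpha2\|x-y\|^2 .$$

**Definition 2.1** A point $x^*\in X$ is a normalized Nash equilibrium if $\Psi(x^*,y)\le0$ for all $y\in X$.

Let $F(x)=(\nabla_{x^\nu}\theta^\nu(x))_{\nu=1}^N$, so that $\nabla_y\Psi_\alpha(x,x)=-F(x)$. Since $\Psi(x^*,\cdot)$ is concave, Definition 2.1 is equivalent to
$$F(x^*)^T(y-x^*)\ge0\quad\text{for all }y\in X. \tag{2.1}$$
The strongly concave problem
$$\max_y\ \Psi_\alpha(x,y)\quad\text{s.t. }g(y)\le0 \tag{2.2}$$
has a unique solution $y_\alpha(x)$, which we call the best response. Its optimal value is denoted by $V_\alpha(x)$. By [2], $y_\alpha$ is continuous, $V_\alpha$ is continuously differentiable with $\nabla V_\alpha(x)=\nabla_x\Psi_\alpha(x,y_\alpha(x))$, and the normalized equilibria are the solutions with value zero of
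$$\min\ V_\alpha(x)\quad\text{s.t. }g(x)\le0. \tag{2.3}$$

We use three standard conditions on $g$.

- The *Slater condition* holds if $g(x^\circ)<0$ for some $x^\circ$.
- *MFCQ* holds at $\bar x$ if some $d$ satisfies $\nabla g_i(\bar x)^Td<0$ for all $i\in I(\bar x)$. For convex $g$, the Slater condition implies MFCQ at every point of $X$.
- The *constant rank constraint qualification* (CRCQ) [19] holds at $\bar y\in X$ if $\nabla g_P$ has constant rank near $\bar y$ for each $P\subseteq I(\bar y)$. Affine constraints always satisfy it.

**Lemma 2.1** *Let $g$ be continuously differentiable, $x^k\to\bar x$, $\eta^k\ge0$ and $\min\{\eta^k,-g(x^k)\}\to0$. If MFCQ holds at $\bar x$ and $\{\nabla g(x^k)\eta^k\}$ is bounded, then $\{\eta^k\}$ is bounded, and its limit points satisfy $0\le\bar\eta\perp-g(\bar x)\ge0$.*

*Proof* We have $g(\bar x)\le0$ and $\eta_i^k\to0$ for $i\notin I(\bar x)$. Multiplying $\nabla g(x^k)\eta^k$ by the vector $d$ of MFCQ bounds the other components. □

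## 3 The smoothing method and its convergence

Let $z=(x,y,\lambda)$, $s=-g(y)$ and $h(z)=\nabla_y\Psi_\alpha(x,y)-\nabla g(y)\lambda$. The MPCC of [3] is
$$\min\ \Psi_\alpha(x,y)\quad\text{s.t. }h(z)=0,\quad g(x)\le0,\quad 0\le\lambda\perp s\ge0. \tag{3.1}$$
Every feasible point has $y=y_\alpha(x)$. Put
$$C=\Big(\frac{\partial^2\Psi_\alpha}{\partial x_i\partial y_j}(x,y)\Big)_{i,j},\qquad Q=-\nabla^2_{yy}\Psi_\alpha(x,y)+\sum_{i=1}^m\lambda_i\nabla^2g_i(y).$$
Note that $Q\succeq\alpha I$ whenever $\lambda\ge0$.

**Definition 3.1** A feasible point $z$ of (3.1) is critical if there are $\mu,\eta,\xi^G,\xi^H$ such that
$$\begin{aligned}&\nabla_x\Psi_\alpha+C\mu+\nabla g(x)\eta=0,\qquad 0\le\eta\perp g(x),\\ &\nabla_y\Psi_\alpha-Q\mu+\nabla g(y)\xi^H=0,\qquad \nabla g(y)^T\mu+\xi^G=0,\\ &\xi^G_i\lambda_i=0,\qquad\xi^H_is_i=0\qquad(i=1,\dots,m).\end{aligned} \tag{3.2}$$
It is C-, M- or strongly (S-) stationary if the multipliers can be chosen so that, whenever $\lambda_i=s_i=0$, the corresponding condition below holds:

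(C) $\xi_i^G\xi_i^H\ge0$;

(M) $\xi_i^G\xi_i^H=0$, or both factors are positive;

(S) $\xi_i^G\ge0$ and $\xi_i^H\ge0$.

Clearly S-stationarity implies M-stationarity, which implies C-stationarity. For (3.1) the three concepts coincide.

**Proposition 3.1** *For a feasible point $z$ of* (3.1), *the following are equivalent:*

(i) *$z$ is C-stationary;*

(ii) *$x$ is a KKT point of* (2.3);

(iii) *$z$ is S-stationary.*

*Proof* Assume (i). By $h(z)=0$ and (3.2), $Q\mu=\nabla g(y)(\lambda+\xi^H)$. Hence $\mu^TQ\mu=-(\xi^G)^T(\lambda+\xi^H)\le0$, so $\mu=0$. The first line of (3.2) is then (ii). If (ii) holds with multiplier $\eta$, then $\mu=0$, $\xi^G=0$ and $\xi^H=-\lambda$ verify (iii). Finally, (iii) implies (i). □

For $\epsilon>0$, the smoothed problem of [3] is
$$\min\ \Psi_\alpha(x,y)\quad\text{s.t. }h(z)=0,\quad g(x)\le0,\quad\Phi^\epsilon(z)=0, \tag{3.3}$$
where
$$\Phi_i^\epsilon(z)=\lambda_i+s_i-\omega_i,\qquad\omega_i=\sqrt{(\lambda_i-s_i)^2+\epsilon}.$$
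We always write $\tau=\epsilon/4$. Thus $\Phi_i^\epsilon(z)=0$ means $\lambda_i>0$, $s_i>0$ and $\lambda_is_i=\tau$.

The Lagrangian of (3.3) is $\mathcal L=\Psi_\alpha+h^T\mu+g(x)^T\eta+(\Phi^\epsilon)^T\xi$. For an arbitrary point $(z,\mu,\eta,\xi)$ with $\eta\ge0$, define the residuals
$$\delta=\max\big\{\|\nabla_z\mathcal L\|,\ \|h(z)\|,\ \|\Phi^\epsilon(z)\|,\ \|\min\{\eta,-g(x)\}\|\big\},\qquad r=\nabla_\lambda\mathcal L .$$
The KKT points are the points with $\delta=0$. We also use the variables
$$a_i=\lambda_i-\tfrac12\Phi_i^\epsilon(z),\qquad b_i=s_i-\tfrac12\Phi_i^\epsilon(z),\qquad w_i=2\xi_i/\omega_i .$$
Since $2a_i=\omega_i+\lambda_i-s_i$ and $2b_i=\omega_i-\lambda_i+s_i$, we have $a_i,b_i>0$ and $a_ib_i=\tau$, even at infeasible points. The derivatives of $\Phi_i^\epsilon$ with respect to $\lambda_i$ and $s_i$ are $2b_i/\omega_i$ and $2a_i/\omega_i$. Therefore
$$\begin{aligned}\nabla_x\mathcal L&=\nabla_x\Psi_\alpha+C\mu+\nabla g(x)\eta,\\ \nabla_y\mathcal L&=\nabla_y\Psi_\alpha-Q\mu-\sum_iw_ia_i\nabla g_i(y),\\ r_i&=w_ib_i-\nabla g_i(y)^T\mu .\end{aligned} \tag{3.4}$$

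**Lemma 3.1** *Let $p=h(z)+\frac12\nabla g(y)\Phi^\epsilon(z)-\nabla_y\mathcal L$ and $\gamma_i=a_ir_i/\tau$. Then*
$$Q\mu=p+\sum_ia_i(1-w_i)\nabla g_i(y), \tag{3.5}$$
$$\mu^TQ\mu+\tau\sum_i\Big(w_i-\frac{1+\gamma_i}2\Big)^2=p^T\mu+\frac\tau4\sum_i(1-\gamma_i)^2. \tag{3.6}$$
*In particular, at a KKT point of* (3.3),
$$\alpha\|\mu\|^2+\tau\sum_i\big(w_i-\tfrac12\big)^2\le\frac{m\tau}4. \tag{3.7}$$

*Proof* Insert $\nabla_y\Psi_\alpha=h+\nabla g(y)(a+\frac12\Phi^\epsilon)$ into (3.4) to get (3.5). Multiply (3.5) by $\mu$ and use $a_i\nabla g_i(y)^T\mu=\tau(w_i-\gamma_i)$. This gives
$$\mu^TQ\mu=p^T\mu+\tau\sum_i(1-w_i)(w_i-\gamma_i).$$
Completing the square in $w_i$ yields (3.6). At a KKT point, $p=0$, $\gamma=0$ and $Q\succeq\alpha I$. □

The next lemma records standard facts about the central path.

**Lemma 3.2** *Problem* (3.3) *is feasible if and only if the Slater condition holds. In that case, for each $x$ the equations $h=0$, $\Phi^\epsilon=0$ have a unique solution $(y,\lambda)$, and the following hold.*

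(i) *The function $f_\epsilon(x):=\Psi_\alpha(x,y)$ is continuously differentiable, and $V_\alpha-m\tau\le f_\epsilon\le V_\alpha$. The KKT points of $\min\{f_\epsilon(x)\mid g(x)\le0\}$ are the $x$-parts of the KKT points of* (3.3).

(ii) *If $y^0=y_\alpha(x)$, $s^0=-g(y^0)$ and $\lambda^0$ is any multiplier of* (2.2), *then*
$$\alpha\|y^0-y\|^2+\lambda^Ts^0+(\lambda^0)^Ts\le m\tau. \tag{3.8}$$

*Proof* A feasible point has $g(y)<0$. Conversely, assume the Slater condition. The equations say that $\lambda_i=\tau/s_i$ and that $y$ maximizes $\Psi_\alpha(x,\cdot)+\tau\sum_i\log(-g_i(\cdot))$ on $\{g<0\}$. This function is strongly concave and tends to $-\infty$ at the boundary, so it has exactly one maximizer.

Eliminating $\lambda$ from the linearized equations leaves the positive definite matrix
$$M=Q+\sum_i\frac{\lambda_i}{s_i}\nabla g_i(y)\nabla g_i(y)^T .$$
So the Jacobian of $(h,\Phi^\epsilon)$ with respect to $(y,\lambda)$ is nonsingular. The implicit function theorem gives the differentiability and the correspondence of KKT points. The bounds on $f_\epsilon$ follow from $y\in X$ and weak duality, since $\lambda^Ts=m\tau$.

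For (ii), put $e=y^0-y$. Strong concavity of $\Psi_\alpha(x,\cdot)$ and convexity of $g$ give
$$\alpha\|e\|^2\le\big(\nabla g(y)\lambda-\nabla g(y^0)\lambda^0\big)^Te\le(\lambda-\lambda^0)^T(s-s^0).$$
This is (3.8), because $(\lambda^0)^Ts^0=0$. □

We can now state the main convergence result.

**Theorem 3.1** *Assume the Slater condition. Let $\epsilon^k\to0^+$, and let $(z^k,\mu^k,\eta^k,\xi^k)$, with $\eta^k\ge0$, have residuals $\delta^k\to0$ and $r^k$ for* (3.3) *with $\epsilon=\epsilon^k$. Let $\bar z=(\bar x,\bar y,\bar\lambda)$ be a limit point of $\{z^k\}$. Suppose that one of the following holds:*

(a) $\|r^k\|=o(\sqrt{\epsilon^k})$;

(b) *CRCQ holds at $\bar y$.*

*Then $\bar z$ is an S-stationary point of* (3.1), *and $\bar x$ is a KKT point of* (2.3).

*Proof* Pass to a subsequence with $z^k\to\bar z$, and drop the index $k$. Since $\delta\to0$, the point $\bar z$ is feasible for (3.1). Moreover, $a\to\bar\lambda$, $b\to-g(\bar y)$, $p\to0$, $r\to0$, and $Q\succeq\frac\alpha2I$ for large $k$. We first show that $\mu\to0$.

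In case (a), identity (3.6) gives
$$\frac\alpha2\|\mu\|^2\le\|p\|\,\|\mu\|+\frac12\sum_i\Big(\tau+\frac{a_i^2r_i^2}{\tau}\Big).$$
The last sum tends to zero, and hence $\mu\to0$.

In case (b), let $A=I(\bar y)$ and $\beta_i=a_i(1-w_i)$. For $i\notin A$, we have $a_i\to0$, and $b_i$ stays away from zero. By (3.4), $w_i=O(1+\|\mu\|)$, and so $\beta_i=o(1+\|\mu\|)$.

Apply Carathéodory's theorem for cones to the vectors $\operatorname{sign}(\beta_i)\nabla g_i(y)$, $i\in A$. It gives $B\subseteq A$ and numbers $\tilde\beta_i$ with $\tilde\beta_i\beta_i>0$, $i\in B$, such that $\nabla g_B(y)$ has independent columns and
$$\sum_{i\in A}\beta_i\nabla g_i(y)=\sum_{i\in B}\tilde\beta_i\nabla g_i(y).$$
After passing to a subsequence, $B$ is fixed. Equation (3.5) becomes
$$Q\mu=\sum_{i\in B}\tilde\beta_i\nabla g_i(y)+o(1+\|\mu\|). \tag{3.9}$$
By CRCQ, the columns of $\nabla g_B(\bar y)$ are independent too, so $\tilde\beta=O(1+\|\mu\|)$. For $i\in B$, we have $\tilde\beta_i(1-w_i)>0$ and $b_i\to0$. Therefore
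$$\tilde\beta_i\nabla g_i(y)^T\mu=\tilde\beta_i(b_i-r_i)-\tilde\beta_i(1-w_i)b_i\le\tilde\beta_i(b_i-r_i)=o(1+\|\mu\|).$$
Multiplying (3.9) by $\mu$ gives $\frac\alpha2\|\mu\|^2\le o(1)(1+\|\mu\|)^2$. Again $\mu\to0$.

In both cases, the first line of (3.4) now shows that
$$\nabla g(x)\eta\to-\nabla_x\Psi_\alpha(\bar x,\bar y)=-\nabla V_\alpha(\bar x).$$
By Lemma 2.1, $\bar x$ is a KKT point of (2.3). Proposition 3.1 completes the proof. □

For exact KKT points, nothing beyond Assumption 2.1 is needed.

**Corollary 3.1** *Let $(z^k,\mu^k,\eta^k,\xi^k)$ be a KKT point of* (3.3) *for $\epsilon=\epsilon^k\to0^+$. Then every limit point of $\{z^k\}$ is S-stationary for* (3.1). *Along any subsequence with $x^k\to\bar x$, we have $y^k\to y_\alpha(\bar x)$ and $\mu^k\to0$, and $\lambda^k$, $\eta^k$, $\xi^k$ are bounded.*

*Proof* The Slater condition holds by Lemma 3.2, so Theorem 3.1(a) applies. Let $x^k\to\bar x$. By (3.8), $y^k\to y_\alpha(\bar x)$. By (3.7), $\mu^k\to0$ and $w^k$ is bounded. Lemma 2.1, applied to $(y^k,\lambda^k)$ and to $(x^k,\eta^k)$, bounds $\lambda^k$ and $\eta^k$. Finally, $\xi_i^k=w_i^k\omega_i^k/2$ is bounded. □

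The alternative in Theorem 3.1 is exact: wherever (b) fails, (a) cannot be relaxed to any constant multiple of $\sqrt\epsilon$.

**Theorem 3.2** *Let $N\ge2$, let $g$ satisfy the Slater condition, and suppose that CRCQ fails at $\bar y\in X$. For every $\alpha>0$ and $c>0$, there are quadratic costs satisfying Assumption 2.1, numbers $\epsilon^k\to0^+$, and points $(z^k,\mu^k,\eta^k,\xi^k)$ with $\eta^k\ge0$ such that*
$$\delta^k\to0,\qquad\|r^k\|\le c\sqrt{\epsilon^k},\qquad z^k\to\bar z=(\bar x,\bar y,\bar\lambda),$$
*but $\bar z$ is not C-stationary for* (3.1), *and $\bar x$ is not a KKT point of* (2.3).

*Proof* First we choose the limit point. The rank of a matrix is lower semicontinuous. So there are $P\subseteq I(\bar y)$ and $y^k\to\bar y$ with
$$\operatorname{rank}\nabla g_P(y^k)>\rho:=\operatorname{rank}\nabla g_P(\bar y).$$
Let $\sqrt{\epsilon^k}$ be the $(\rho+1)$th largest singular value of $\nabla g_P(y^k)$. Then $\epsilon^k\to0^+$.

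Choose $\bar x$ with $g(\bar x)<0$ such that every block of $d=\bar x-\bar y$ is nonzero, and put $\kappa=\frac12\min_\nu\|d^\nu\|$. Let $\bar\lambda_i=\ell$ for $i\in P$ and $\bar\lambda_i=0$ otherwise, where $\ell>0$ is so small that $\|\nabla g(\bar y)\bar\lambda\|<\alpha\kappa/2$. Put $\bar Q=\alpha I+\sum_i\bar\lambda_i\nabla^2g_i(\bar y)$.

Second, we choose the multipliers $\mu^k$. Let $u_1,\dots,u_n$ be the left singular vectors of $\nabla g_P(y^k)$, ordered by decreasing singular values. The subspaces
$$\operatorname{span}\{u_{\rho+1},\dots,u_n\}\quad\text{and}\quad\bar Q^{-1}\operatorname{span}\{u_1,\dots,u_{\rho+1}\}$$
have dimensions adding up to $n+1$. Hence they share a unit vector $e^k$, and there is $\beta^k$ with
$$\|\nabla g_P(y^k)^Te^k\|\le\sqrt{\epsilon^k},\qquad\bar Qe^k=\nabla g_P(y^k)\beta^k,\qquad\|\beta^k\|\le\|\bar Q\|/\sqrt{\epsilon^k}. \tag{3.10}$$
We may assume that $e^k$ converges. Fix $t\in(0,\kappa/2]$ with $t(1+\|\bar Q\|/\ell^2)\le c/2$. Put $\mu^k=te^k$ and $\bar\mu=\lim\mu^k\ne0$.

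Third, we construct the game. Let $u=d-\bar\mu$ and $v=\nabla g(\bar y)\bar\lambda-\alpha\bar\mu$. Then $\|u^\nu\|\ge\kappa$ for all $\nu$, and $\|v\|<\alpha\kappa$. For each $\nu$, choose $\nu'\ne\nu$. Let $K$ have the block $v^\nu(u^{\nu'})^T/\|u^{\nu'}\|^2$ in position $(\nu,\nu')$ and zeros elsewhere. Then $Ku=v$, the diagonal blocks of $K$ vanish, and $\|K\|\le\|v\|/\kappa<\alpha$. Define
$$F(x)=K^T(x-\bar x)+\alpha d-\nabla g(\bar y)\bar\lambda,\qquad\theta^\nu(x)=(x^\nu)^TF^\nu(x).$$
The block $F^\nu$ does not depend on $x^\nu$. So $\theta^\nu$ is linear in $x^\nu$, and $\Psi_\alpha(x,y)=F(x)^T(x-y)-\frac\alpha2\|x-y\|^2$. It follows that $\bar z$ is feasible for (3.1), that $Q=\bar Q$ at $\bar z$, and that $C=\alpha I-K$. Moreover,
$$\nabla V_\alpha(\bar x)=Kd-\nabla g(\bar y)\bar\lambda=-C\bar\mu\ne0. \tag{3.11}$$
Since $g(\bar x)<0$, the point $\bar x$ is not a KKT point of (2.3). By Proposition 3.1, $\bar z$ is not C-stationary.

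Finally, take $x^k=\bar x$ and $\eta^k=0$, and define $\lambda^k$ and $w^k$ (and thereby $\xi^k$) by
$$\begin{aligned}&\lambda_i^k=\ell,&&w_i^k=(\ell-t\beta_i^k)/a_i^k&&(i\in P),\\&\lambda_i^k=\min\{0,s_i^k\}-(\epsilon^k)^{1/4},&&w_i^k=\nabla g_i(y^k)^T\mu^k/b_i^k&&(i\notin P).\end{aligned}$$
Then $z^k\to\bar z$, so $h(z^k)\to0$ and $\Phi^{\epsilon^k}(z^k)\to0$. By (3.11), $\nabla_x\mathcal L\to0$.

For $i\notin P$, we have $r_i^k=0$ and $b_i^k\ge s_i^k-\lambda_i^k\ge(\epsilon^k)^{1/4}$. Thus $a_i^k/b_i^k=\tau^k/(b_i^k)^2\to0$ and $w_i^ka_i^k\to0$. By (3.4) and (3.10),
$$\nabla_y\mathcal L=\nabla_y\Psi_\alpha(\bar x,y^k)-\nabla g(y^k)\bar\lambda+\big(\bar Q-Q(z^k)\big)\mu^k+o(1)\to0 .$$
For $i\in P$ and large $k$, we have $a_i^k\ge\ell/2$, so $|w_i^kb_i^k|\le(\ell+t|\beta_i^k|)\epsilon^k/\ell^2$. Using (3.10) again, we obtain
$$\|r^k\|\le t\big(1+\|\bar Q\|/\ell^2\big)\sqrt{\epsilon^k}+\sqrt m\,\epsilon^k/\ell\le c\sqrt{\epsilon^k}$$
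for large $k$. Discarding finitely many terms proves the theorem. □

We turn to rates of convergence.

**Definition 3.2** A point $\bar x$ is nondegenerate if, with $\bar y=y_\alpha(\bar x)$ and $A=I(\bar y)$, the following hold:

(1) problem (2.2) at $\bar x$ has a multiplier $\hat\lambda$ with $\hat\lambda_i>0$ for all $i\in A$;

(2) $\nabla g_A$ has constant rank near $\bar y$.

For affine constraints, (2) is automatic.

**Theorem 3.3**

(i) *Let $(z,\mu,\eta,\xi)$ be a KKT point of* (3.3), *and let $L$ bound $\|C(x,\cdot)\|$ on the segment from $y$ to $y_\alpha(x)$. Then*
$$\|\nabla V_\alpha(x)+\nabla g(x)\eta\|\le\frac{3L}4\sqrt{\frac{m\epsilon}\alpha}.$$

(ii) *Let the second derivatives of all $\theta^\nu$ and $g_i$ be locally Lipschitz. If KKT points of* (3.3) *for $\epsilon^k\to0^+$ satisfy $x^k\to\bar x$, and $\bar x$ is nondegenerate, then*
$$\|\nabla V_\alpha(x^k)+\nabla g(x^k)\eta^k\|=O\big((\epsilon^k)^2\big).$$

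*Proof* Put $y^0=y_\alpha(x)$ and $e=y^0-y$. By (3.4),
$$\nabla V_\alpha(x)+\nabla g(x)\eta=\nabla_x\Psi_\alpha(x,y^0)-\nabla_x\Psi_\alpha(x,y)-C\mu. \tag{3.12}$$
By (3.8) and (3.7), $\|e\|\le\frac12\sqrt{m\epsilon/\alpha}$ and $\|\mu\|\le\frac14\sqrt{m\epsilon/\alpha}$. This proves (i).

For (ii), drop the index $k$. The right side of (3.12) equals $C(e-\mu)+O(\|e\|^2)$. It therefore suffices to prove
$$e=O(\tau),\qquad e-\mu=O(\tau^2).$$
Recall from Corollary 3.1 that $\lambda$ is bounded. Choose $B\subseteq A$ so that the columns of $\nabla g_B(\bar y)$ form a basis of the range of $\nabla g_A(\bar y)$. By (2), the same is true at all points near $\bar y$.

First, we show that strict complementarity persists. Near $\bar y$, the set $\{g_B=0\}$ is a connected manifold along which each $g_i$, $i\in A$, has zero derivative. So $g_A=0$ on it. Consider the following system in $(y',\beta')$:
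$$\nabla_y\Psi_\alpha(x,y')-\nabla g(y')\hat\lambda-\nabla g_B(y')\beta'=0,\qquad g_B(y')=0 .$$
At $x=\bar x$ it has the solution $(\bar y,0)$. The Jacobian there is nonsingular, because $Q\succ0$ and $\nabla g_B(\bar y)$ has independent columns. For $x$ near $\bar x$, the nearby solution satisfies the KKT conditions of (2.2), with $\hat\lambda$ corrected by $\beta'$ on $B$. Hence $I(y^0)=A$, and (2.2) has a multiplier $\lambda^0\to\hat\lambda$.

Now (3.8) and $\lambda_is_i=\tau$ give $\|e\|^2=O(\tau)$ and, for some $c_1,c_2>0$,
$$s_i=O(\tau),\quad\frac{c_1}\tau\le\frac{\lambda_i}{s_i}\le\frac{c_2}\tau\quad(i\in A);\qquad\lambda_i=O(\tau),\quad\frac{\lambda_i}{s_i}=O(\tau)\quad(i\notin A). \tag{3.13}$$

Second, we estimate $e$. Let $v=-h(x,y^0,\lambda)=\nabla g(y^0)(\lambda-\lambda^0)$. Since $h(x,y,\lambda)=0$, we have
$$v=Qe+O(\|e\|^2),\qquad v^Te\ge\alpha\|e\|^2 .$$
By the choice of $B$, we can write
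$$v=\sum_{i\notin A}\lambda_i\nabla g_i(y^0)+\nabla g_B(y^0)\beta,\qquad\beta=O(\|e\|+\tau).$$
For $i\in A$, Taylor's formula gives $\nabla g_i(y^0)^Te=s_i+O(\|e\|^2)=O(\tau)$. Thus $\alpha\|e\|^2\le v^Te=O(\tau\|e\|+\tau^2)$. We conclude that $e=O(\tau)$ and $\beta=O(\tau)$, and then
$$Qe=\sum_{i\notin A}\lambda_i\nabla g_i(y)+\nabla g_B(y)\beta+O(\tau^2). \tag{3.14}$$

Third, we estimate $\zeta=e-\mu$. With $M$ as in the proof of Lemma 3.2, equations (3.4) and (3.5) give $M\mu=\nabla g(y)\lambda$. For $i\in A$, we have $\nabla g_i(y)^Te=s_i+O(\tau^2)$. So by (3.13),
$$\frac{\lambda_i}{s_i}\nabla g_i(y)^Te=\lambda_i+O(\tau)\quad(i\in A),\qquad\frac{\lambda_i}{s_i}\nabla g_i(y)^Te=O(\tau^2)\quad(i\notin A).$$
Together with (3.14), this yields
$$M\zeta=\nabla g_A(y)\beta''+O(\tau^2),\qquad\beta''=O(\tau). \tag{3.15}$$
Put $\chi=\|\nabla g_A(y)^T\zeta\|$. Multiplying (3.15) by $\zeta$ gives, for some $c_3>0$,
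$$\alpha\|\zeta\|^2+c_1\chi^2/\tau\le c_3(\tau\chi+\tau^2\|\zeta\|).$$
Since $c_3\tau^2\|\zeta\|-\alpha\|\zeta\|^2\le c_3^2\tau^4/(4\alpha)$, it follows that $\chi=O(\tau^2)$.

Write $\zeta=\zeta_1+\zeta_2$, with $\zeta_1$ in the range of $\nabla g_A(y)$ and $\zeta_2$ orthogonal to it. This range is spanned by the uniformly independent columns of $\nabla g_B(y)$, so $\zeta_1=O(\chi)=O(\tau^2)$. Multiplying (3.15) by $\zeta_2$ removes all terms with $i\in A$. What remains of $M$ is bounded and at least $\alpha I$. Hence $\alpha\|\zeta_2\|^2\le O(\tau^2)\|\zeta_2\|$, and $\zeta=O(\tau^2)$. □

For strongly monotone games, these estimates become global statements about equilibria.

**Theorem 3.4** *Assume the Slater condition, and let $F$ be strongly monotone on $X$ with modulus $\sigma>0$. Suppose that either all $\theta^\nu$ are quadratic, or $X$ is bounded and $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $X$ and the costs. Let $L=\sup_{X\times X}\|C\|$, and let $x^*$ be the unique normalized equilibrium. Then* (3.3) *has a KKT point for every $\epsilon>0$, and every such point satisfies*
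$$\|x-x^*\|\le\frac{3L(\sigma+L)}{2\sigma^2}\sqrt{\frac{m\epsilon}\alpha}.$$
*If, moreover, $x^*$ is nondegenerate and the second derivatives of the data are locally Lipschitz, then any KKT points for $\epsilon^k\to0^+$ satisfy $\|x^k-x^*\|=O((\epsilon^k)^2)$.*

*Proof* The variational inequality (2.1) has a unique solution [20, Theorem 2.3.3], and $L<\infty$ in both cases. For $x\in X$, put $y^0=y_\alpha(x)$ and $d=x-y^0$.

Optimality of $y^0$ gives $\nabla_y\Psi_\alpha(x,y^0)^T(y^0-x^*)\ge0$. Also, $F(y^0)=-\nabla_y\Psi_\alpha(y^0,y^0)$. Using (2.1), we obtain
$$\sigma\|y^0-x^*\|^2\le\big(F(y^0)+\nabla_y\Psi_\alpha(x,y^0)\big)^T(y^0-x^*)\le L\|d\|\,\|y^0-x^*\|.$$
Therefore
$$\|x-x^*\|\le(1+L/\sigma)\|d\|. \tag{3.16}$$
Strong concavity gives $V_\alpha(x)\ge\frac\alpha2\|d\|^2$. So $V_\alpha$, and by Lemma 3.2 also $f_\epsilon$, has compact sublevel sets in $X$. A minimizer of $f_\epsilon$ on $X$ exists and yields a KKT point of (3.3).

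The next step is a quantitative form of an argument in [2]. Let $0\le\eta\perp g(x)$. Then $(\nabla g(x)\eta)^Td\ge0$ and $\nabla_y\Psi_\alpha(x,y^0)^Td\le0$. Hence
$$\begin{aligned}\big(\nabla V_\alpha(x)+\nabla g(x)\eta\big)^Td&\ge\big(\nabla_x\Psi_\alpha+\nabla_y\Psi_\alpha\big)(x,y^0)^Td\\&=\sum_\nu\big[\nabla\theta^\nu(x)-\nabla\theta^\nu(y^{0,\nu},x^{-\nu})\big]^Td .\end{aligned} \tag{3.17}$$
Since $X$ has interior points, $d^T\mathcal JF(x)d\ge\sigma\|d\|^2$ on $X$. For quadratic costs, the last sum in (3.17) equals $d^T\mathcal JF(x)d$. For bounded $X$, it equals $d^T\mathcal JF(x)d+o(\|d\|^2)$ as $d\to0$, uniformly in $x\in X$. In addition,
$$\alpha\|d\|^2\le\big(\nabla_y\Psi_\alpha(x,y^0)-\nabla_y\Psi_\alpha(x,x)\big)^Td\le F(x)^Td,$$
so $\|d\|\le\max_X\|F\|/\alpha$, which is uniformly small for large $\alpha$. In both cases the sum in (3.17) is therefore at least $\frac\sigma2\|d\|^2$. With (3.16), this gives
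$$\|x-x^*\|\le\frac{2(\sigma+L)}{\sigma^2}\,\|\nabla V_\alpha(x)+\nabla g(x)\eta\| .$$
Both estimates now follow from Theorem 3.3. □

Finally, we consider player-convex games. Here player $\nu$ has constraints $g^\nu(x)\le0$ that are twice continuously differentiable and convex in $x^\nu$ only, and Assumption 2.1(i) is kept. Put
$$\hat g(x,y)=\big(g^\nu(y^\nu,x^{-\nu})\big)_{\nu=1}^N,\qquad g(x)=\hat g(x,x).$$
The generalized Nash equilibria are the points with $g(x)\le0$ at which $\max_y\{\Psi_\alpha(x,y)\mid\hat g(x,y)\le0\}$ vanishes [21]. Accordingly, we replace $g(y)$ by $\hat g(x,y)$ in (3.1) and (3.3), and the derivatives of $g(y)$ by the $y$-derivatives of $\hat g$. The first equation of (3.2) becomes
$$\nabla_x\Psi_\alpha+\nabla_xh\,\mu+\nabla_x\hat g\,\xi^H+\nabla g(x)\eta=0 .$$

**Theorem 3.5** *In the player-convex setting, let $\epsilon^k\to0^+$, $\eta^k\ge0$ and $\delta^k=O(\epsilon^k)$. If $\bar z$ is a limit point of $\{z^k\}$ and $g(x)\le0$ satisfies MFCQ at $\bar x$, then $\bar z$ is S-stationary.*

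*Proof* Let $z^k\to\bar z$; the limit is feasible. Lemma 3.1 uses only derivatives in $y$ and $\lambda$, so it remains valid. We have $p=O(\tau)$, $\gamma=O(1)$ and eventually $Q\succeq\frac\alpha2I$. Thus (3.6) shows that $\mu\to0$ and that $w$ is bounded. Now
$$\nabla_x\mathcal L=\nabla_x\Psi_\alpha+\nabla_xh\,\mu-\sum_iw_ia_i\nabla_x\hat g_i+\nabla g(x)\eta\to0,$$
so $\eta$ is bounded by Lemma 2.1. Along a subsequence, $w\to\bar w$ and $\eta\to\bar\eta$. Passing to the limit in $\nabla_x\mathcal L$ and $\nabla_y\mathcal L$ gives the stationarity system with $\mu=0$, $\xi^G=0$ and $\xi_i^H=-\bar w_i\bar\lambda_i$. Since $\xi_i^H=0$ whenever $\bar\lambda_i=0$, the point $\bar z$ is S-stationary. □

## 4 Examples

In the first three examples, $\alpha=1$ and player $\nu\in\{1,2\}$ controls the scalar $x_\nu$.

**Example 4.1** Both orders in Theorems 3.3 and 3.4 are attained. For $q\ge0$, let
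$$\theta^1=\tfrac12x_1^2+(\sqrt3x_2+q)x_1,\qquad\theta^2=\tfrac12x_2^2,\qquad g(x)=-x_1 .$$
The game is strongly monotone, and $x^*=0$ is nondegenerate exactly when $q>0$. Put $T=q+\sqrt3x_2-x_1$ and $R=\sqrt{T^2+2\epsilon}$. Solving $h=0$, $\Phi^\epsilon=0$ gives
$$\lambda=\tfrac12(T+R),\qquad f_\epsilon=\tfrac14\big(\|F(x)\|^2-\lambda^2\big).$$
At $(0,x_2)$ with $x_2>0$, we have $\partial f_\epsilon/\partial x_1>0$. The equation $\partial f_\epsilon/\partial x_2=0$ reads
$$x_2=\frac{\sqrt3\,\epsilon^2}{R(R+T)^2}.$$
The right side is positive and decreasing in $x_2\ge0$. So there is a unique positive root, and it yields a KKT point of (3.3). This root is
$$x_2=\sqrt{\epsilon/12}\quad\text{if }q=0,\qquad x_2=\tfrac{\sqrt3}4\epsilon^2(1+o(1))\quad\text{if }q=1 .$$
At these points $\partial V_\alpha/\partial x_2=x_2/2$, so the stationarity error is at least $x_2/2$. Taking $m$ independent copies with $q=0$ leaves $\sigma$ and $L$ unchanged and gives $\|x-x^*\|=\sqrt{m\epsilon/12}$. Hence the factor $\sqrt m$ is also necessary.

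**Example 4.2** Let $g(x)=(x_1^2-x_2,\,-x_2)$, $\theta^1=\frac12x_1^2$ and $\theta^2=\frac12x_2^2+x_2$. By Theorem 3.4, the KKT points satisfy $x\to x^*=0$ at the rate $O(\sqrt\epsilon)$, and by Corollary 3.1 every limit point of $z$ is S-stationary. At $\bar y=0$ both constraints are active and have the same gradient. So MPCC-LICQ, MPCC-MFCQ and CRCQ all fail, and Theorem 3.1 of [3] does not apply.

**Example 4.3** The failure in Theorem 3.2 can occur in a strongly monotone game, with the whole residual of order $\sqrt\epsilon$. Keep $g$ from Example 4.2, and let
$$\theta^1=\tfrac12x_1^2+2x_1x_2-2x_1,\qquad\theta^2=\tfrac12x_2^2-x_1x_2+2x_2 .$$
With $t=\sqrt\epsilon$, take $x=(0,1)$, $y=(t,0)$, $\lambda=(\frac12,\frac12)$, $\mu=(1,0)$ and $\eta=0$. Choose $\xi$ so that $w_1a_1=-\frac3{2t}$ and $w_2a_2=1+\frac3{2t}$. Then
$$h=(-3t,0),\quad\Phi^\epsilon=O(t^2),\quad\nabla_x\mathcal L=(t,-2t),\quad\nabla_y\mathcal L=(-2t,0),\quad r=O(t).$$
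Thus $\delta=O(\sqrt\epsilon)$. Nevertheless, $g(x)<0$ and $\nabla V_\alpha(x)=(-1,2)$.

**Example 4.4** The two orders are consistent with the computations reported in [3]. Example 4.1 of [3] has a nondegenerate equilibrium with multiplier $\frac12$, and the reported error is only $4\cdot10^{-6}$ at $\epsilon=0.1$. In Example 4.5 of [3], the three active constraints have the unique multipliers $0$, $3$ and $1$, so the equilibrium is degenerate. The reported componentwise errors at $\epsilon=10^{-5}$ and $10^{-8}$ are about $0.20\sqrt\epsilon$ and $0.26\sqrt\epsilon$.

## 5 Remarks

For the method of [3], strong stationarity of limits needs neither MPCC-LICQ nor second-order information. What matters is the accuracy of the subproblem solutions, and it matters precisely at the points where CRCQ fails. We mention three limits of the results.

(i) A stationary limit need not be an equilibrium, even in a monotone game. Let $X=[-1,1]^2$, described by its four bounds, with $\theta^\nu=x_\nu/2$ and $\alpha=1$. For every $\epsilon>0$, the point $x=(\frac12,\frac12)$, $y=0$, $\lambda_i=\epsilon/4$ is a KKT point of (3.3) with zero multipliers. The only equilibrium is $(-1,-1)$. So strong monotonicity cannot be replaced by monotonicity in the convergence assertion of Theorem 3.4.

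(ii) Example 4.1 shows that the order $\epsilon^2$ can fail without strict complementarity. We do not know whether the rank condition in Definition 3.2 can be dropped.

(iii) For player-convex games, Theorem 3.5 gives stationarity for the MPCC only. The value function may then be nonsmooth, and we have not proved a counterpart of Theorem 3.3.
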